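# Push-sum Distributed Dual Averaging with Fixed and Random Communication Delays: The Worst-Case Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how communication delays affect the push-sum distributed dual averaging (PS-DDA) algorithm over time-varying directed graphs. Existing bounds are exponential in the largest delay $\tau_{max}$. For every network, with fixed or uniformly jittered delays, we prove that the worst-case convergence time is $\exp(\Theta(\kappa))$ up to factors polynomial in $\tau_{max}$. Here $\kappa$ is an explicit Diophantine index of the delays around the cycles of the network. With fixed delays the time is never polynomial in $\tau_{max}$, even if only one link is intermittent and the step sizes are tuned. For $m$ nodes and $N$ links, it is $\exp(\Theta(\tau_{max}))$ for equal delays and $\exp(\Theta(\tau_{max}^{1/(N-m+1)}))$ for typical ones. Random delays can restore polynomial convergence. For equal mean delays, they do so exactly when the jitter is at least of order $\sqrt{\tau_{max}/\ln\tau_{max}}$.

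**Index Terms:** Distributed optimization, push-sum, dual averaging, communication delays, lower bounds, Diophantine approximation.

## I. Introduction

Agents that minimize a common objective over a network must cope with one-way links, intermittent links and late messages. Distributed dual averaging [2] is a standard method for such problems. Combining it with the push-sum protocol [3] gives the PS-DDA algorithm [4], in which each agent needs only its out-degree. Push-sum also supports optimization over time-varying directed graphs [5].

Delays are usually analyzed by adding relay nodes to the network [6]–[9]. For a fixed doubly stochastic protocol, [7] gives bounds polynomial in the delay. For time-varying or asynchronous communication, the available constants are exponential in the delay bound [9]–[12]. Push-sum over random graphs is studied in [13], [14].

The closest work is that of Wang, Xu, Yuan, Zhang and Zhang [1]. They prove an $\mathcal O(\sqrt{\Gamma/T})$ rate for PS-DDA with fixed link delays over time-varying graphs, where $\Gamma$ is exponential in $\tau_{max}$. They infer that longer delays are worse, and they leave random delays open. An upper bound does not show whether the exponential loss occurs, or whether $\tau_{max}$ is the right parameter.

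We draw on two phenomena from the theory of Markov chains. Angel, Peres and Wilson [15] showed that Diophantine approximation governs the polynomial relaxation time of a time-homogeneous chain with two long cycles; see also [16], [17]. Our quantity $b(n)^2$ is an analogue of the expression in their spectral gap formula. It is also known that time variation can make consensus and random walks exponentially slow in the number of nodes [18], [19]. In our setting the schedule has no control over the relay nodes, and the number of actual nodes stays fixed.

The contributions are as follows.

1. We identify the parameter $\kappa$ that governs the worst-case convergence time, with upper and lower bounds for every network and every assignment of delays. The lower bound needs only one intermittent link and holds even when all agents have the same cost function.
2. For fixed delays, the exponential dependence in [1] is necessary when the delays are equal. For most delays it improves to a stretched exponential, and no assignment does better. Lengthening links can therefore speed up the algorithm exponentially.
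3. For random delays, we find the amount of jitter that is necessary and sufficient for polynomial convergence.

Section II describes the algorithm and the delay model. Section III states and proves the results. Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $|x|_{\mathbb T}$ is the distance from $x\in\mathbb R$ to the nearest integer. The positive constants $c,C$ may change from line to line. They, and the constants in $\mathcal O$ and $\Theta$, depend only on the graph $\mathcal G$ and the integer $B$ below. They never depend on the delays.

## II. Preliminaries and Formulation

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected simple digraph with $m\ge2$ nodes and $N$ edges, and let $B\ge2$. The agents seek a minimizer $x^*$ of
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathcal X\subset\mathbb R^d .$$
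The sequence of active edge sets $\mathcal E(t)\subseteq\mathcal E$ is called the *schedule*.

**Assumption 1.** The schedule is deterministic, and $\bigcup_{t=kB}^{(k+1)B-1}\mathcal E(t)=\mathcal E$ for every $k\ge0$.

**Assumption 2.** The set $\mathcal X$ is closed and convex. Each $f_i$ is convex and $L$-Lipschitz. The proximal function $\psi$ is 1-strongly convex, and $0\le\psi\le R^2$ on $\mathcal X$.

**Remark 1.** As in the formulation of [1], the same $N$ edges recur in every window. Hence each edge is active in any $2B$ consecutive slots. We bound $\psi$ on all of $\mathcal X$, so that $\operatorname{diam}\mathcal X\le3R$. If only $\psi(x^*)\le R^2$ is known, one can run the algorithm on $\mathcal X\cap\{\psi\le R^2\}$.

### B. PS-DDA Algorithm

A *point* is a pair $v=(i,t)$ of a node and a time $t(v)=t$. It has an arrow $v\to(i,t+1)$, called a *wait*. For each active edge $(i,j)$ it also has an arrow $v\to(j,t')$, where $t'$ is the arrival time of the message sent on that edge at time $t$. Let $d_v\le m$ be the number of arrows leaving $v$.

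Start from $w(i,0)=1$, $z(i,0)=0$ and any $x_i(0)$. For $y=(i,t)$ with $t\ge1$, the update is
$$
\begin{aligned}
w(y)&=\sum_{v\to y}\frac{w(v)}{d_v},\qquad z(y)=\sum_{v\to y}\frac{z(v)}{d_v}+g_i(t-1),\\
x_i(t)&=\Pi^\psi_{\mathcal X}\Big(\frac{z(y)}{w(y)},\alpha(t)\Big).
\end{aligned}\tag{1}
$$
Here $g_i(t)\in\partial f_i(x_i(t))$ and $\Pi^\psi_{\mathcal X}(z,\alpha)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/\alpha\}$. The step sizes are deterministic, positive and non-increasing. With $\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$, the error is
$$\operatorname{Err}(T)=\mathbb E\max_i\,[f(\hat x_i(T))-f(x^*)].$$

### C. Delay Model

**Assumption 3.** A message sent on edge $e$ at time $t$ arrives at time $t+1+\tau_e+\xi_e(t)$. The jitters $\xi_e(t)$ are independent and uniform on $\{-\sigma,\dots,\sigma\}$. The numbers $\tau_e$ and $\sigma$ are integers with $0\le\sigma\le\min_e\tau_e$.

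For $\sigma=0$, (1) is exactly the algorithm of [1]. Put
$$\ell_e=\tau_e+1,\qquad \ell=\max_e\ell_e,\qquad s=\sigma+1,\qquad r=N-m+1 .$$
Every arrow lasts less than $2\ell$ slots.

Fix a spanning tree directed away from node 1. Let $p_i$ be the sum of $\ell_e$ along the tree path to $i$. For $e=(i,j)$ let $\Lambda_e=p_i+\ell_e-p_j$. This vanishes on tree edges, and the other $r$ values form a vector $\Lambda\in\mathbb Z^r$. Around a directed cycle we have $\sum\Lambda_e=\sum\ell_e$, so $c\ell\le\|\Lambda\|\le C\ell$. For $n\in\mathbb Z^r$ define
$$\theta(n)=\frac{\langle n,\Lambda\rangle}{\|\Lambda\|^2},\qquad \delta(n)=\|n-\theta(n)\Lambda\|,$$
$$a(n)=\delta(n)+|\theta(n)|,\qquad b(n)=\sqrt{\delta(n)^2+s^2\theta(n)^2}.$$
The *resonance index* is
$$\kappa=\max_{n\in\mathbb Z^r\setminus\{0\}}\frac{a(n)}{b(n)^2}. \tag{2}$$
We also write $K=1+\kappa+\ln\ell$. Since $\|n\|^2=\delta^2+\theta^2\|\Lambda\|^2$, every $n\ne0$ satisfies
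$$c/\ell\le a(n)\le\sqrt2\,b(n),\qquad b(n)\ge cs\|n\|/\ell,\qquad\text{and hence}\quad\kappa\le C\ell/s. \tag{3}$$

**Remark 2.** The vector $n$ assigns the phase $\theta(n)(t-p_i)$ modulo 1 to the point $(i,t)$. Informally, switching can give the phase of the circulating mass a drift of order $a(n)$ per step, against a variance of order $b(n)^2$. Their ratio is the height of the barrier that a schedule can build.

## III. The Convergence

### A. Main Results

The first theorem uses a step size that requires no knowledge of the network or its delays.

**Theorem 1.** Under Assumptions 1–3, let $\alpha(t)=R/(L\sqrt t)$. Then for all $T\ge1$,
$$\operatorname{Err}(T)\le RL\,e^{CK}\,T^{-c}.$$
If $\sigma=0$, then $\operatorname{Err}(T)\le RL\,e^{CK}\,T^{-1/2}$.

The exponential dependence on $\kappa$ is necessary for every network and every choice of delays.

**Theorem 2.** There is a problem satisfying Assumption 2, with $d=3$, $R=L=2$, $f_1=\dots=f_m$ and a fixed choice of subgradients, that has the following property. For all delays satisfying Assumption 3 and every $T$ with $C\ell^4\le T\le e^{c\kappa}$, some schedule gives
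$$\operatorname{Err}(T)\ge c\qquad\text{for every step size sequence.}$$
In this schedule only one edge is ever inactive, and only at even times.

For fixed delays, the same index governs the underlying matrix products. Let $Q(t)$ be the column stochastic matrix obtained by inserting $\tau_e$ relay nodes on each edge, as in [1], [6]. Let $T_{\rm mix}$ be the least $T$ such that, for every $t$ and every schedule satisfying Assumption 1, any two columns of $Q(t+T-1)\cdots Q(t)$ are within total variation distance $1/2$.

**Theorem 3.** If $\sigma=0$, then $ce^{c\kappa}\le T_{\rm mix}\le e^{C\kappa}$.

The next theorem evaluates the index.

**Theorem 4.**

1. If $\sigma=0$, then $c\ell^{1/r}\le\kappa\le C\ell$.
2. If all $\tau_e$ are equal, then $\ell/s^2\le\kappa\le C(1+\ell/s^2)$.
3. Let $r\ge2$, $\tau\ge\max(\sigma,1)$ and $M\ge1$. For all but a fraction $CM^{-r}$ of the vectors $(\tau_e)\in\{\tau,\dots,2\tau\}^N$,
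$$cM^{-1}(\tau/s)^{1/r}\le\kappa\le CM(\tau/s)^{1/r}.$$

Let $T_\varepsilon$ be the least $T_0$ such that, for each $T\ge T_0$, some step sizes guarantee $\operatorname{Err}(T)\le\varepsilon RL$ for all admissible problems and schedules. Theorems 1 and 2 immediately give the following.

**Corollary 1.** For $0<\varepsilon\le c$,
$$c\kappa-C\ln(2\ell)\le\ln T_\varepsilon\le C\big(\kappa+\ln(2\ell/\varepsilon)\big).$$
For fixed $\varepsilon\le c$, the time $T_\varepsilon$ is therefore polynomial in $\ell$ if and only if $\kappa=\mathcal O(\ln\ell)$.

With Theorem 4, this yields the following orders as $\ell\to\infty$, up to polynomial factors in $T_\varepsilon$.

| Delays | $T_\varepsilon$ | Polynomial exactly when |
|---|---|---|
| Fixed, arbitrary | at least $\exp(c\ell^{1/r})$ | never |
| Equal means | $\exp(\Theta(\ell/s^2))$ | $s\gtrsim\sqrt{\ell/\ln\ell}$ |
| Typical means, $r\ge2$ | $\exp(\Theta((\ell/s)^{1/r}))$ | $s\gtrsim\ell/\ln^r\ell$ |

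**Remark 3.** The results suggest a remedy for fixed delays. Let receivers hold each message for an independent uniform time in $\{0,\dots,2\sigma\}$, with $\sigma=\lceil\ell/\ln(2\ell)\rceil$. This increases the largest transit time by a factor $1+o(1)$. By (3) and Theorem 1, the convergence time becomes polynomial in $\ell$ for every schedule.

### B. Proof of Results

We use two sets of known results.

**Lemma 1** ([2]). The map $z\mapsto\Pi^\psi_{\mathcal X}(z,\alpha)$ is $\alpha$-Lipschitz. If $\bar x(t)=\Pi^\psi_{\mathcal X}(\sum_{u=0}^{t-1}g(u),\alpha(t))$, with $\alpha(0)=\alpha(1)$, then
$$\sum_{t=0}^T\langle g(t),\bar x(t)-x^*\rangle\le\frac{\psi(x^*)}{\alpha(T)}+\frac12\sum_{t=0}^T\alpha(t)\|g(t)\|^2 .$$

**Lemma 2** (Minkowski [21]; Håstad [20]). Let $\mathcal L\subset\mathbb R^r$ be a full-rank lattice with dual $\mathcal L^*$. The product of its successive minima is at most $C_r\det\mathcal L$. For every $x\in\mathbb R^r$,
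$$\operatorname{dist}(x,\mathcal L)\le C_r\sup_{y\in\mathcal L^*\setminus\{0\}}\frac{|\langle x,y\rangle|_{\mathbb T}}{\|y\|}.$$

A *token* moves by choosing one of the outgoing arrows uniformly at each step. Given the jitters, let $\Phi(v,y)$ be the probability that a token started at $v$ visits $y$. For $y=(i,t)$, (1) gives
$$w(y)=\sum_j\Phi((j,0),y),\qquad z(y)=\sum_{u=1}^t\sum_j\Phi((j,u),y)\,g_j(u-1). \tag{4}$$

A token never uses a message twice. Its law averaged over the jitters is therefore that of a Markov chain, which we call the *averaged token*. Put $D=2Bm$. By walking to the longest edge and crossing it with nonnegative jitter, the averaged token satisfies
$$\mathbb P(\text{the next $D$ steps last at least $\ell$ slots})\ge c. \tag{5}$$

Lemmas 3–5 bound $\Phi$ from below. Call an integer $k$ *$h$-representable* if
$$k=\langle u,\Lambda\rangle+\nu,\qquad u\in\mathbb Z^r,\quad\|u\|\le h,\quad|\nu|\le hs .$$
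Let $S$ be the linear map that fixes $\Lambda^\perp$ pointwise and multiplies $\Lambda$ by $s/\|\Lambda\|$. Then $b(n)=\|Sn\|$. Let $b_1\le b_2\le\cdots$ be the successive minima of $S\mathbb Z^r$, attained at $Sn_1,Sn_2,\dots$

**Lemma 3.** If $r\ge2$, then $\kappa\ge1/(2b_2)$. For every $r$, an integer $k$ is $h$-representable whenever
$$h\ge C\big(\kappa+|k|/\ell+|k\theta(n_1)|_{\mathbb T}/b_1\big).$$

*Proof:* Since $b(n_2\pm n_1)\ge b_2$, we have $|\langle Sn_1,Sn_2\rangle|\le b_1b_2/2$. The lines through these two vectors thus meet at an angle of at least $60^\circ$. One of them makes an angle of at least $30^\circ$ with $\mathbb R\Lambda$. For that vector $\delta\ge b/2$, which proves the first claim.

Apply Lemma 2 to $\mathcal L=S^{-1}\mathbb Z^r$ and $x=S^{-1}k\Lambda/\|\Lambda\|^2$. It gives $u\in\mathbb Z^r$ such that both $|\langle u,\Lambda\rangle-k|/s$ and the norm of the component of $u$ in $\Lambda^\perp$ are at most
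$$\rho=C\sup_{n\ne0}|k\theta(n)|_{\mathbb T}/b(n).$$
Hence $\|u\|\le C(\rho+|k|/\ell)$. For multiples of $n_1$, the ratio in the supremum is at most its value at $n_1$. For every other $n$ it is at most $1/(2b_2)\le\kappa$. ∎

**Lemma 4.** There is a constant $A_1\ge1$ with the following property. For each integer $h\ge C\ln(2\ell)$ there is an integer $k_0$, with $m\ell<k_0\le Ch\ell$, such that for $v=(i,t)$ and $y=(j,t')$,
$$\mathbb P\big(\Phi(v,y)<e^{-A_1h}\big)\le e^{-h/2}$$
whenever $k(v):=(t'-p_j)-(t-p_i)-k_0$ is $h$-representable.

*Proof:* Each arrow has probability at least $1/m$. It therefore suffices to find a path of $\mathcal O(h)$ arrows from $v$ to $y$.

Write $k(v)=\langle u,\Lambda\rangle+\nu$. Extend $u$ to the tree edges so that it becomes a signed integer unit flow from $i$ to $j$, or a circulation if $i=j$. Its entries are $\mathcal O(h)$. Fix a closed walk through all edges, and let $\ell_0$ be its sum of $\ell_e$. Adding $C_1h$ copies of this walk, for a large integer $C_1$, makes the flow positive. An Euler trail then gives a walk $e_1,\dots,e_{h_1}$ from $i$ to $j$ with $20h\le h_1\le Ch$.

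Set $k_0=C_1h\ell_0+2A_0h$, where $A_0$ is a large integer constant. Then
$$t'-t-\sum_q\ell_{e_q}=\nu+2A_0h. \tag{6}$$

*Case 1: $\sigma\le A_0h$.* Follow the walk. If the jitter accumulated so far is below $\nu$, wait for a message on the next edge with jitter at least $\sigma/2$. Otherwise wait for one with jitter at most $-\sigma/2$.

Each inspected message qualifies with conditional probability at least $1/4$. With probability at least $1-e^{-h}$, the total wait is thus at most $C_2h$, where $C_2$ does not depend on $A_0$. The accumulated jitter ends within $\max(\sigma,h)\le A_0h$ of $\nu$. If $A_0\ge C_2$, then by (6) we reach node $j$ between $0$ and $3A_0h$ slots early. We wait there until time $t'$.

*Case 2: $\sigma>A_0h$.* By (6) there are windows $I_q=[t_q,t_q+\lfloor\sigma/4\rfloor]$, $0\le q\le h_1$, such that $I_0$ starts at $t$, $I_{h_1}$ ends at $t'$, and $|t_q-t_{q-1}-\ell_{e_q}|\le\sigma/2$. Indeed, the discrepancy to be distributed over the $h_1$ steps is at most $5h\sigma$. The windows are disjoint. A message sent on $e_q$ during $I_{q-1}$ arrives at each given time of $I_q$ with probability $1/(2\sigma+1)$.

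Cut each window into full cells of $2BJ$ slots, where $J$ is a large absolute constant. Call all cells but the last *usable*. For large $A_0$, a window has $M\ge2h$ usable cells, and they cover at least $\sigma/5$ slots. By waiting $\mathcal O(h)$ steps we reach $h$ usable cells of $I_0$.

Suppose that we have reached $M'\ge h$ usable cells of $I_{q-1}$ at the tail of $e_q$. From each of them, wait into the following cell, which contains $J$ activations of $e_q$. This gives $JM'$ distinct, unexamined messages. While fewer than $M/2$ usable cells of $I_q$ have been reached, each message reaches a new one with probability at least $1/30$. By the Chernoff bound, we reach at least $\min(2M',M/2)$ usable cells, except with probability $e^{-M'}\le e^{-h}$.

Since $h_1-1\ge\log_2\ell$, at least $JM/2\ge\sigma/(20B)$ messages are available on the last edge. The probability that they all miss the last $60Bh$ slots of $I_{h_1}$ is at most $e^{-h}$. The resulting path has $\mathcal O(h)$ arrows, and the total failure probability is at most $h_1e^{-h}\le e^{-h/2}$. ∎

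Lemmas 3 and 4 alone would give the exponent $1/b_1$, which can be much larger than $\kappa$. The next lemma closes the gap by accumulating small jitters over many steps.

**Lemma 5.** There are a constant $\gamma_0\in(0,1]$ and an integer $H\le C\ell^2$ such that, for every schedule,
$$\mathbb E\,\Phi(v,y)^{-\gamma_0}\le e^{CK}\qquad\text{whenever }t(y)-t(v)\ge H.$$

*Proof:* Fix $y$ and an integer $h\ge C_0K$, and take $k_0$ and $k(v)$ from Lemma 4. Define
$$Z(v)=\Phi(v,y)+e^{-3A_1h},\qquad U(v)=\gamma^{-1}\ln\mathbb E Z(v)^{-\gamma}\le3A_1h .$$
The constants will be chosen in the order $c_1,c_2,\gamma,A,\beta_0,C_0$.

Call $v$ *busy* if $d_v\ge2$. From any other point the token waits deterministically, for fewer than $2B$ steps, until it is at a busy point. Merge these waits into the preceding step. A busy point $v$ then has busy successors $v_0,\dots,v_{d_v-1}$. The successor $v_0$ is obtained by waiting and is not random.

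*Step 1: a one-step inequality.* Suppose that all possible successors of $v$ precede $y$. Then $Z(v)=d_v^{-1}\sum_qZ(v_q)$, and the values of $Z$ at later times are independent of the jitters at $v$. Condition on these jitters and apply the reverse Minkowski inequality with exponent $-\gamma$. This gives
$$e^{\gamma U(v)}\le\mathbb E\Big(\frac1{d_v}\sum_qe^{-U(v_q)}\Big)^{-\gamma}. \tag{7}$$
In particular, $U(v)$ is at most the largest value of $U$ at a possible successor.

Suppose also that $U(v_q)\le W+\Delta_q$, where $W$ and $\Delta_0$ are not random and $|\Delta_q|\le M$. Let $\bar\Delta=d_v^{-1}\sum_q\Delta_q$. We claim that, for some $c_M>0$ and all $\gamma\le c_M$,
$$U(v)\le W+\mathbb E\bar\Delta-c_M\,\mathbb E(\Delta_1-\Delta_0)^2. \tag{8}$$
To see this, shift $W$ so that $\Delta_0=0$, and put $V=\sum_q\Delta_q^2$. Strong convexity of the exponential on bounded intervals gives
$$\ln\Big(d_v^{-1}\sum_qe^{-\Delta_q}\Big)\ge-\bar\Delta+c'_MV .$$
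Moreover $(\bar\Delta-c'_MV)^2\le C_MV$. So (7) yields
$$e^{\gamma(U(v)-W)}\le1+\gamma\,\mathbb E(\bar\Delta-c'_MV)+C_M\gamma^2\,\mathbb EV,$$
and (8) follows.

*Step 2: the terminal layer.* Let $\theta,a,b$ be the values at $n_1$, and put
$$\beta=a/b,\qquad Y(v)=|\theta k(v)|_{\mathbb T}/b .$$
One step changes $k$ by at most $C_3\ell$. The *terminal layer* consists of the busy points with $0\le k(v)\le C_3\ell$. All points with $k(v)\ge0$ precede $y$, because $k_0>m\ell$.

By Lemma 3 there is $c_1>0$ such that Lemma 4 applies at every terminal point with $Y\le c_1h$. For $\gamma\le1/(4A_1)$, such points satisfy
$$U\le\gamma^{-1}\ln\big(e^{\gamma A_1h}+e^{3\gamma A_1h-h/2}\big)\le A_1h+\gamma^{-1}\ln2. \tag{9}$$

If $\beta\ge\beta_0$, then $Y\le1/(2b)\le\kappa/(2\beta_0)\le c_1h$ everywhere. By (7) and (9), we then have $U\le2A_1h$ at all busy points with $k\ge0$.

*Step 3: the case $\beta<\beta_0$.* We first need a clock that advances at every step on average. For the averaged token $v^0=v,v^1,\dots$ on busy points, let
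$$\bar t(v)=\frac1{D\ell}\sum_{q=0}^{D-1}\mathbb E\,t(v^q).$$
Then $\bar t(v)=t(v)/\ell+\mathcal O(1)$. Telescoping and (5) give $\mathbb E\bar t(v^1)-\bar t(v)\ge c$.

With $c_2=c_1^2/(6A_1)$, define
$$\eta(v)=c_2Ah+\frac{t(y)-k_0}{\ell}-\bar t(v)=c_2Ah+\frac{k(v)}\ell+\mathcal O(1),$$
$$W(v)=A_1h+\gamma^{-1}\ln2+\frac{AY(v)^2}{\eta(v)}+A^2\big(\ln\eta(v)+\beta^2\eta(v)\big).$$
We prove that $U\le W$ at busy points with $k\ge0$, by backward induction on time.

The claim is immediate wherever $AY^2/\eta\ge3A_1h$. In the terminal layer $\eta\le2c_2Ah$, so this covers the points with $Y>c_1h$. The other terminal points are covered by (9).

Now let $k(v)>C_3\ell$ and $AY^2/\eta<3A_1h$. Put
$$G=2AY/\eta,\qquad\lambda=A^2(1/\eta+\beta^2).$$
Since $\eta\ge c_2Ah/2$, we have $G^2\le24A_1/c_2$, a bound independent of $A$. Choosing $\beta_0$ small and $C_0$ large ensures $\lambda\le1/A$.

Each $\theta\Lambda_e$ is within $a$ of an integer. Therefore
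$$Y(v_q)\le|Y(v)+\zeta_q+\mathcal O(\beta)|, \tag{10}$$
where $\zeta_0=0$ and, for $q\ge1$, $\zeta_q=\pm\theta\xi/b$ with $\xi$ the jitter of the corresponding message. For $\beta\le1/2$ we have $b/2\le b-a\le|\theta|\sigma\le b$. Hence $|\zeta_q|\le1$, $\mathbb E\zeta_q=0$ and $\mathbb E\zeta_1^2\ge1/12$.

Insert (10) into $W(v_q)$ and expand, using $AY^2/\eta^2=G^2/(4A)$ and $G\beta\le G^2/A+A\beta^2$. We obtain $U(v_q)\le W(v_q)\le W(v)+\Delta_q$, where
$$\Delta_q=G\zeta_q+\lambda\big(\eta(v_q)-\eta(v)\big)+\mathcal O\big((G^2+\lambda)/A\big).$$
The implied constant and the resulting bound $M$ on $|\Delta_q|$ do not depend on $A$. Thus $\gamma$ can be fixed before $A$. It follows that
$$\mathbb E\bar\Delta\le-c\lambda+C\,\frac{G^2+\lambda}A,\qquad\mathbb E(\Delta_1-\Delta_0)^2\ge\frac{G^2}{24}-C\,\frac{G^2+\lambda}A .$$
For a large constant $A$, (8) gives $U(v)\le W(v)$. This completes the induction.

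At busy points with $\ell/a\le k\le\ell/a+C_3\ell$ we have $1/a\le\eta\le1/a+2c_2Ah$. Hence
$$Y^2/\eta\le\kappa,\qquad\beta^2\eta\le\kappa+2c_2A\beta_0^2h,\qquad\ln\eta\le C+\ln(h\ell).$$
For small $\beta_0$ and large $C_0$, this gives $W\le2A_1h$ at these points. By (7), $U\le2A_1h$ at all busy points with $k\ge\ell/a$.

*Step 4: conclusion.* By (3), $\ell/a\le C\ell^2$. In both cases, therefore, $U(v)\le2A_1h$ whenever $t(y)-t(v)\ge C\ell(\ell+h)$. Markov's inequality then gives
$$\mathbb P\big(\Phi(v,y)<e^{-3A_1h}\big)\le2e^{-\gamma A_1h}. \tag{11}$$

On the other hand, $\Phi(v,y)\ge e^{-C\ell}$ holds surely once $t(y)-t(v)\ge C\ell$. Indeed, during the last $\mathcal O(\ell)$ slots the token can walk to the node of $y$ and wait there. So only $h\le C\ell$ matters, and with $H=C\ell^2$ the bound (11) holds for all integers $h\ge C_0K$. Summing the tail proves the lemma with $\gamma_0=\gamma/6$. ∎

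The lower bound rests on two further lemmas. The first confines the mass to pulses. The second shows that the mass spreads out when switching stops. Put $\varrho=1/(4m)$.

**Lemma 6.** Let $\kappa\ge C$. There is a schedule in which only one edge is ever inactive, and only at even times, together with a function $\phi(i,t)=\omega t+\chi_i$, such that:

1. $c/\ell\le|\omega|\le C/\kappa$, and $|\phi(i,0)|_{\mathbb T}\ge2\varrho$ for all $i$.
2. Each arrow changes $\phi$ by an even integer plus $\mathcal O(1/\kappa)$.
3. An averaged token started where $|\phi|_{\mathbb T}\ge2\varrho$ visits the *barrier* $\{|\phi|_{\mathbb T}\le\varrho\}$ within $T$ steps with probability at most $(T+1)e^{-c_4\kappa}$, for a constant $c_4>0$.

*Proof:* Let $n$ be twice a maximizer in (2). Then $a/b^2=\kappa/2$ and $b\le C/\kappa$. Set $n_e=0$ on tree edges. The *reduced increment* of a function along an arrow is its increment, minus $n_e$ if the arrow crosses $e$. The *drift* at a point is the expected reduced increment in one step.

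For $\theta(t-p_i)$, the mean reduced increments are $\theta$ for a wait and $\theta\Lambda_e-n_e$ for an edge. All of them are $\mathcal O(a)$.

With every edge active, the nodes visited by the token form an irreducible chain that does not depend on the delays. Its stationary mean time per step is at least $c\ell$. Changing the coefficient of $t$ by $\mathcal O(a/\ell)$ therefore makes the stationary mean drift zero. Adding a solution of the Poisson equation on $\mathcal V$, of size $\mathcal O(a)$, then makes the drift zero at every node.

Call the resulting function $\phi_1$. Let $\omega_1$ be its coefficient of $t$, and let $\Delta_e=\mathcal O(a)$ be its mean reduced increment on $e$. Then
$$\omega_1+\sum_{e\text{ leaving }i}\Delta_e=0\qquad\text{for all }i. \tag{12}$$
Put $\Delta=\max_e|\Delta_e|$. By (12), $|\omega_1|\le m\Delta$. Signed summation around the fundamental cycles gives $\|\omega_1\Lambda-n\|\le C\Delta$. Hence $\delta\le C\Delta$ and $|\theta-\omega_1|\le C\Delta$, so $\Delta\ge ca$.

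Replacing $n$ by $-n$ if necessary, we have $\Delta_{e^*}=-\Delta$ for some edge $e^*$ with tail $i^*$. By (12), switching off $e^*$ gives $\phi_1$ a drift of at least $\Delta/m$ at $i^*$.

Define $\phi=\phi_1-c_3\Delta t/\ell+\chi$ for a small constant $c_3>0$. The $m$ initial phases leave a gap of length at least $1/m$ modulo 1, and we choose $\chi$ to center this gap at $0$. We have $|\theta|\|\Lambda\|\ge\|n\|-\delta\ge1$ and $|\omega-\theta|\le Ca/\ell$. All reduced increments of $\phi$, jitter included, are $\mathcal O(b)$. This proves 1) and 2).

The schedule is the following:
$$e^*\text{ is inactive at time }t\iff t\text{ is even and }\phi(i^*,t)\bmod1\in(0,\tfrac12).$$
It satisfies Assumption 1 because $B\ge2$. Consider a block of $D$ steps. For large $\kappa$, the phase moves by at most $Cb\le\varrho/4$ during the block.

If the block starts at a phase in $[\varrho,2\varrho]$, the token takes a step from $i^*$ at an even time with probability at least $c$. The drift of $\phi_1$ is never negative. So the mean change of the phase is at least $c\Delta-2Dc_3\Delta\ge ca$.

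If the block starts in $[-2\varrho,-\varrho]$, the token meets no inactive edge. Then $\phi_1$ has zero drift, and by (5) the mean change of the phase is at most $-ca$.

Let $X_q$ be $|\phi|_{\mathbb T}$ after $q$ blocks, stopped once $X_q\le5\varrho/4$. When $5\varrho/4<X_q\le2\varrho$, Hoeffding's lemma gives
$$\mathbb E\big[e^{-\lambda(X_{q+1}-X_q)}\mid\text{past}\big]\le e^{-c\lambda a+C\lambda^2b^2}\le1,$$
where $\lambda$ is a small constant multiple of $\kappa$. When $X_q>2\varrho$, we have $X_{q+1}\ge7\varrho/4$. Consequently $\mathbb Ee^{-\lambda X_T}\le(T+1)e^{-7\lambda\varrho/4}$. A visit to the barrier forces $X_T\le5\varrho/4$, so 3) follows from Markov's inequality. ∎

**Lemma 7.** Suppose that all edges are active from time $t(v)$ on, and let $T\ge\ell^4$. The expected number of points $y$ with $0\le t(y)-t(v)<T$ and $\Phi(v,y)\ge1/(4m\ell)$ is at least $cT$.

*Proof:* The token visits at least $T/(2\ell)$ of these $mT$ points. The points counted in the lemma thus contribute at least $T/(4\ell)$ to $\sum_y\Phi(v,y)$. By the Cauchy–Schwarz inequality, it suffices to prove
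$$\sum_y\mathbb E\,\Phi(v,y)^2\le CT/\ell^2. \tag{13}$$

We may take all edges to be active at all integer times. Then $\bar\Phi=\mathbb E\Phi$ is invariant under time shifts. Let $\pi$ be the stationary law of the node chain. The measure $\pi_{(i,t)}=\pi_i$ is invariant for the averaged token.

For $t(v')<t(y)$, let $\mathcal D(v',y)$ be the variance of $\bar\Phi(\cdot,y)$ after one averaged step from $v'$. The mean after that step is $\bar\Phi(v',y)$. Summing against $\pi$ therefore telescopes, and gives
$$\sum_{v'}\pi_{v'}\mathcal D(v',y)\le\pi_y. \tag{14}$$

Put $F(t)=\bar\Phi((i,0),(j,t))$. A wait has probability at least $1/m$, so (14) implies $\sum_{t\ge1}(F(t)-F(t-1))^2\le C$. By (5), the sum of $F$ over any $\ell$ consecutive times is at most $C$. On such an interval,
$$\sum F(t)^2\le C/\ell+2\ell^2\sum(F(t)-F(t-1))^2 .$$
Adding over intervals gives
$$\sum_y\bar\Phi(v,y)^2\le CT/\ell^2+C\ell^2\le CT/\ell^2. \tag{15}$$

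Now reveal the jitters in order of sending time. Those at $v'$ contribute to the Doob martingale of $\Phi(v,y)$ an increment with conditional variance
$$\frac{\Phi(v,v')^2}{d_{v'}^2}\sum_{e}\operatorname{Var}\bar\Phi(v'_e,y)\le\tfrac12\,\Phi(v,v')^2\,\mathcal D(v',y).$$
Here $v'_e$ is the arrival point of the message sent from $v'$ on $e$, and we used $d_{v'}\ge2$. Thus
$$\mathbb E\Phi(v,y)^2\le\bar\Phi(v,y)^2+\tfrac12\sum_{v'}\mathbb E\Phi(v,v')^2\,\mathcal D(v',y).$$
Let $\Sigma=\max_j\pi_j^{-1}\sum_t\mathbb E\Phi(v,(j,t))^2$, with $t$ ranging over the $T$ times considered. Summing the last inequality and using shift invariance, (14) and (15), we get $\Sigma\le CT/\ell^2+\Sigma/2$. This proves (13). ∎

*Proof of Theorem 1:* Fix $y=(i,t)$. Let $\operatorname{osc}(u)\le1$ be the oscillation of $\Phi(\cdot,y)$ on the slab $\mathcal S(u)=\mathcal V\times[u,u+2\ell)$. No token can jump over a slab. For $1\le u\le t$, the number $w(y)/m$ is therefore a convex combination of the values of $\Phi(\cdot,y)$ on $\mathcal S(u)$. With $\bar z(t)=\frac1m\sum_{u<t}\sum_jg_j(u)$, (4) gives
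$$\|z(y)-w(y)\bar z(t)\|\le L\,\Xi,\qquad\Xi=m\sum_{u=1}^t\operatorname{osc}(u).$$

Put $H'=H+2\ell$ and $\mu_u=\min_{v\in\mathcal S(u)}\Phi(v,(1,u+H'))$. Every token from $\mathcal S(u)$ enters $\mathcal S(u+H')$ at the point $(1,u+H')$ with probability at least $\mu_u$. For $u+H'\le t$ it follows that
$$\operatorname{osc}(u)\le(1-\mu_u)\operatorname{osc}(u+H').$$
The variables $\mu_u,\mu_{u+H'},\dots$ are independent. By Lemma 5 and Jensen's inequality,
$$\mathbb E\mu_u\ge(\mathbb E\mu_u^{-\gamma_0})^{-1/\gamma_0}\ge(2m\ell\,e^{CK})^{-1/\gamma_0}\ge e^{-CK}. \tag{16}$$
Summing a geometric series gives $\mathbb E\,\Xi\le e^{CK}$. For $t\ge H$, Lemma 5 also gives $\mathbb E\,w(y)^{-\gamma_0}\le e^{CK}$.

Let $\bar x(t)=\Pi^\psi_{\mathcal X}(\bar z(t),\alpha(t))$. By Lemma 1,
$$\|x_i(t)-\bar x(t)\|\le3R\min\Big\{1,\frac{\Xi}{w(y)\sqrt t}\Big\}.$$
Using $\min(1,x)\le x^{\gamma_0/2}$ and the Cauchy–Schwarz inequality, we find
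$$\mathbb E\|x_i(t)-\bar x(t)\|\le Re^{CK}t^{-\gamma_0/4}.$$
If $\sigma=0$, nothing is random, and the bound improves to $Re^{CK}t^{-1/2}$. Both bounds hold trivially for $t<H$.

Finally, convexity and the Lipschitz property give
$$f(x_i(t))-f(x^*)\le\Big\langle\frac1m\sum_jg_j(t),\bar x(t)-x^*\Big\rangle+3L\sum_j\|x_j(t)-\bar x(t)\|.$$
By Lemma 1, the inner products sum over $1\le t\le T$ to at most $CRL\sqrt T$. Averaging over $t$ and taking expectations completes the proof. ∎

*Proof of Theorem 2:* Write $x=(x^{(1)},x^{(2)},x^{(3)})$, and take
$$\mathcal X=\{|x^{(1)}|\le x^{(2)}\le1,\ |x^{(3)}|\le1\},\qquad\psi(x)=\tfrac12\|x\|^2,$$
$$f_i(x)=\max\{|x^{(1)}|,\,x^{(2)}/2\}+x^{(3)},\qquad x_i(0)=0 .$$
At points with $x^{(2)}=|x^{(1)}|$ choose the subgradient $(\operatorname{sgn}x^{(1)},0,1)$, where $\operatorname{sgn}0=1$. By induction $z^{(2)}=0$, and the projection in (1) gives
$$x^{(2)}=|x^{(1)}|=\min\Big\{1,\frac{\alpha|z^{(1)}|}{2w}\Big\},\qquad x^{(3)}=-\min\Big\{1,\frac{\alpha z^{(3)}}w\Big\}.$$
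Since $f(x^*)=-1$,
$$\operatorname{Err}(T)\ge\frac1{mT}\,\mathbb E\sum_{i}\sum_{t=1}^T\Big(\tfrac12x_i^{(2)}(t)+\big(1+x_i^{(3)}(t)\big)\Big), \tag{17}$$
and both terms of each summand are nonnegative.

Use the schedule of Lemma 6 before time $T_1=\lfloor T/2\rfloor$, and keep all edges active afterwards. The assumed range of $T$ ensures that $\kappa$ is large enough for that lemma. Put $w_*=2m(T+1)e^{-c_4\kappa}$.

*Case 1: $\alpha(T_1)\ge2w_*$.* Given the jitters, the weight of any barrier point up to time $T_1$ is at most the sum of the probabilities that the $m$ initial tokens visit the barrier by then. By Lemma 6 and Markov's inequality, all these weights are at most $w_*$ with probability at least $1/2$. On this event, $x^{(2)}\ge\min(1,|z^{(1)}|)$ at all these points.

By part 1) of Lemma 6, at least $cT$ points $y=(1,t)$ with $1\le t\le T_1$ satisfy $|\phi(y)|_{\mathbb T}\le\varrho/2$. By part 2), their predecessors lie in the barrier. Since $|g^{(1)}|=1$, (1) gives
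$$1\le\min(1,|z^{(1)}(y)|)+\sum_{v\to y}\min(1,|z^{(1)}(v)|).$$
Sum this over those $y$. Each point appears at most $m+1$ times, so $\sum x^{(2)}\ge cT$. By (17), $\operatorname{Err}(T)\ge c$.

*Case 2: $\alpha(T_1)<2w_*$.* The total weight $m$ enters $\mathcal S(T_1)$ through $2m\ell$ points. Hence some point $v$, determined by the jitters before time $T_1$, receives weight at least $1/(2\ell)$. Apply Lemma 7 from $v$. In expectation, at least $cT$ points with times in $[T_1,T]$ have $w\ge c/\ell^2$.

Since $0\le z^{(3)}\le mT$, these points satisfy
$$|x^{(3)}|\le CT^2\ell^2e^{-c_4\kappa}\le\tfrac12$$
whenever $C\ell^4\le T\le e^{c_4\kappa/4}$. Again (17) gives $\operatorname{Err}(T)\ge c$. ∎

*Proof of Theorem 3:* By (16), every entry in the first row of a product of $H'$ consecutive matrices is at least $e^{-CK}$. Hence $T_{\rm mix}\le e^{CK}$. Theorem 4(1), proved independently below, gives $K\le C\kappa$.

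For the lower bound we may assume $\kappa\ge C$ and use Lemma 6. Choose two points at node 1, with times at most $C\ell$, whose phases modulo 2 are close to $1/2$ and $3/2$. Start a token at each. Up to time $e^{c\kappa}$, their phases stay in $(0,1)$ and $(1,2)$ respectively, each with probability at least $7/8$.

A relay node determines the next point that a token visits. The two laws on the augmented network are therefore at total variation distance at least $3/4$. Both laws are mixtures of the columns of the product that begins at the later starting time. So two of those columns are at distance at least $3/4$. Since $e^{c\kappa}\ge2C\ell$ for large $\kappa$, the bound follows. ∎

*Proof of Theorem 4:* The lattice $S\mathbb Z^r$ has determinant $s/\|\Lambda\|$.

1) If $s=1$, then $a\ge b$. Lemma 2 gives $\kappa\ge1/b_1\ge c\ell^{1/r}$. The upper bound is (3).

2) Here $\Lambda=\ell\Lambda_0$ for a fixed integer vector $\Lambda_0$. The choice $n=\Lambda_0$ gives $a/b^2=\ell/s^2$. Every nonzero integer vector on $\mathbb R\Lambda_0$ gives at most $C\ell/s^2$. Every integer vector off this line has $\delta\ge c$, and gives at most $C$.

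3) Draw the delays uniformly and condition on the tree edges. Then $\Lambda$ is uniform on $(\tau+1)^r$ integer points of norm $\mathcal O(\tau)$. Put $\beta=M^{-1}(s/\tau)^{1/r}$.

If $b(n)\le\beta$, then $\|n\|\le C\beta\tau/s$ by (3), and $\Lambda$ lies within distance $C\beta\tau/\|n\|$ of the line $\mathbb Rn$. This radius is at least 1. Counting integer points in the cylinder bounds the probability of this event by $C(\beta/\|n\|)^{r-1}$. Summing over $n$ gives
$$\mathbb P(b_1\le\beta)\le C\beta^r\tau/s=CM^{-r}.$$

If $b_1>\beta$, then $\kappa\le\sqrt2/\beta$. Lemma 2 also gives $b_1b_2^{r-1}\le Cs/\tau$, so $b_2\le CM(s/\tau)^{1/r}$. Lemma 3 now yields the lower bound. ∎

## IV. Examples

We evaluate the results analytically on the two networks used in [1].

### A. A directed ring

For a ring, $r=1$ and $\delta(n)=0$. Hence
$$\kappa=\frac{\sum_e(\tau_e+1)}{(\sigma+1)^2}.$$
With fixed delays, the worst-case time is exponential in the round-trip time, however the delay is distributed among the links. With jitter, the exponent is of the order of the mean round-trip time divided by its variance.

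### B. The eight-node network

The simulation network of [1] has ten edges, so $r=3$. Take the tree edges $(1,3)$, $(3,2)$, $(2,5)$, $(2,4)$, $(5,8)$, $(4,7)$, $(8,6)$. The remaining edges are $(5,1)$, $(6,1)$, $(7,6)$.

Let $\sigma=0$ and $\ell_e=q^3$ on every edge, for a large integer $q$. Then $\Lambda=(4q^3,6q^3,0)$, and $T_\varepsilon=\exp(\Theta(q^3))$ for fixed small $\varepsilon$.

Now lengthen $(6,1)$ by $q^2$ slots and $(7,6)$ by $q$ slots, so that $\Lambda=(4q^3,6q^3+q^2,q)$. Suppose that $n=(n^{(1)},n^{(2)},n^{(3)})$ has $b(n)\le1/(12q)$.

- First, $|n^{(3)}|\le q|\theta|+\delta<1$. So $n^{(3)}=0$ and $|\theta|\le\delta/q$.
- Next, $|2n^{(2)}-3n^{(1)}|\le2q^2|\theta|+5\delta<1$. So $2n^{(2)}=3n^{(1)}$ and $|\theta|\le5\delta/(2q^2)$.
- Finally, $|n^{(1)}|\le4q^3|\theta|+\delta<1$. So $n=0$.

Thus $b_1>1/(12q)$ and $\kappa\le17q$. By Theorem 4(1) and Corollary 1, $T_\varepsilon=\exp(\Theta(q))$. Making two links slightly slower reduces the worst-case time from $\exp(\Theta(\tau_{max}))$ to $\exp(\Theta(\tau_{max}^{1/3}))$.

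## V. Conclusions

The worst-case effect of delays on PS-DDA is governed by the resonance index (2). Fixed delays never give polynomial convergence under switching, and equal delays are the worst case. Sufficient jitter restores polynomial convergence, and equal mean delays then need less of it than typical ones do.

The results concern the dependence on the delays for a given network, and we have not optimized the constants in $\mathcal G$ and $B$. For random delays, the best power of $T$ in Theorem 1 is not determined. Other jitter distributions, and schedules that react to the observed jitter, remain open.
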